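# Faster-than-logarithmic deconvolution for generic reversible Markov signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the marginal density of a stationary Markov chain observed with *i.i.d.* supersmooth errors of known law, for instance Gaussian errors. The density is bounded, has a known compact support and lies in a Besov ball. For independent signals the optimal rate is logarithmic, and the existing theory for mixing sequences recovers that rate. We show that it is not the typical one. Fix the density, and perturb any positive symmetric Hölder copula density by an arbitrarily small Gaussian series of finite smoothness. For almost every reversible chain so obtained, a data-driven estimator has mean integrated square error at most $\exp(-\gamma\sqrt{\ln n\ln\ln n})$ for large $n$. Conversely, for every Markov copula density bounded above and below, even a known one, the minimax risk is at least $\exp(-C\sqrt{\ln n\ln\ln n})$. The two bounds agree up to the constant in the exponent.

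**Key words and phrases:** Deconvolution, Strongly mixing, Hidden Markov chain, Reversibility, Supersmooth errors, Prevalence.

**AMS 2020 Subject Classifications:** 62G07, 62G20, 62M05.

## 1 Introduction

We observe $Y_1,\dots,Y_n$, where

$$Y_v=X_v+\epsilon_v,\qquad v\in\mathbb Z. \tag{1.1}$$

The signal $(X_v)$ is a stationary Markov chain with unknown marginal density $f$. The errors $(\epsilon_v)$ are *i.i.d.*, independent of the signal, and have a known supersmooth density $g$. We wish to estimate $f$.

For an *i.i.d.* signal of finite smoothness, the optimal rate is a negative power of $\ln n$. See [4], [9] and [10]. Dependent signals are studied in [18], [7], [15], [16] and [23]. For ordinary smooth errors, Chesneau [6] shows that wavelet estimators attain the *i.i.d.* rate under strong mixing, up to a logarithm in the adaptive case. In these works dependence is a nuisance, and the *i.i.d.* rate is the target. Faster rates have been obtained for diffusions sampled at high frequency [17], where neighbouring observations are nearly replicates. Dependence has also been used to identify an unknown error law [11].

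A class defined by upper bounds on mixing coefficients contains the independent sequences, so the *i.i.d.* rate cannot be improved uniformly over it. This leaves open whether that rate is the right target for the dependent members of the class. We answer this question for supersmooth errors and Markov signals which satisfy the dependence assumptions of [6]. Set

$$\ell_n=\sqrt{\ln n\,\ln\ln n}.$$

Our contributions are the following.

1. We construct an estimator which uses neither the smoothness of $f$ nor the transition law. Its risk is at most $e^{-\gamma\ell_n}$ for each $f$ and almost every reversible chain with a positive Hölder copula density, in the sense of Section 3. This is faster than every power of $\ln n$. An arbitrarily small perturbation of independence suffices.

2. We prove that no Markov copula density bounded above and below allows a minimax risk smaller than $e^{-C\ell_n}$. Neither reversibility nor smoothness of the copula is required, and the copula may be known.

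The order $\ell_n$ comes from a balance. Each further neighbour of $X_0$ multiplies by a power of $\ln n$ the number of functions of $X_0$ on which the data are informative. But each transition of the chain attenuates a $K$-dimensional family of functions by a power of $K$. Reaching dimension $K$ thus takes about $\ln K/\ln\ln n$ steps, and a sample of size $\exp(C\ln^2K/\ln\ln n)$.

The closest ideas known to us concern hidden Markov models with finitely many states. Generic models are identifiable from short windows even with more states than output symbols ([1], [13]), and their conditioning is studied in [20] and [2]. Our estimator is related to the spectral method of [12]. Here the state space is a continuum, and the error made by discretizing it is far larger than the singular values to be inverted. Most of the proof is devoted to this difficulty.

Section 2 states the assumptions. Section 3 introduces the Besov balls and the random copulas. The estimator is defined in Section 4, the bounds are stated in Section 5, and Section 6 contains the proofs.

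## 2 Assumptions on the model

### 2.1 Assumptions on $f$ and $g$

The density $f$ is bounded and vanishes outside a known interval. After a change of scale, this interval is $[-\pi,\pi]$.

Let $g^*(t)=\mathbb E(e^{it\epsilon_0})$, and let $b>0$ and $C_g\ge1$ be known. For the upper bound we suppose that

$$|g^*(t)|\ge C_g^{-1}\exp(-C_g|t|^b),\qquad t\in\mathbb R. \tag{2.1}$$

For the lower bound we suppose that

$$|g^*(t)|\le C_g\exp(-|t|^b/C_g),\qquad g(y)\le C_g(1+|y|)^{-1-1/C_g},\qquad t,y\in\mathbb R. \tag{2.2}$$

Both hold for Gaussian errors ($b=2$), and for Cauchy and log-chi-square errors ($b=1$).

### 2.2 Dependence assumptions

As in [5], we separate the marginal law from the dependence. Let $h:[0,1]\to[-\pi,\pi]$ be the quantile function of $f$. Then $X_v=h(U_v)$, where $(U_v)$ is a stationary Markov chain with uniform marginals. The density $c$ of $(U_0,U_1)$ is the copula density. We associate with it the operator

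$$Qx(u)=\int_0^1c(u,u')x(u')\,du'$$

on $H=\mathbb L^2([0,1])$. For $L>1$ and $\beta\in(0,1/2]$ we use two classes.

1. $\mathcal C(L)$ is the set of copula densities such that $1/L\le c\le L$.

2. $\mathcal C_\beta(L)$ is the set of symmetric $c\in\mathcal C(L)$ such that $|c(u_1,u)-c(u_2,u)|\le L|u_1-u_2|^\beta$ for all $u_1,u_2,u$.

Symmetry of $c$ is reversibility of the chain. For $c\in\mathcal C(L)$ we have $Q1=1$, $\|Q\|\le1$ and $\|Q\|_{HS}\le L$, where $HS$ denotes the Hilbert–Schmidt norm. By Doeblin's condition, the strong mixing coefficients of $(X_v)$ and $(Y_v)$ at lag $k$ are at most $(1-1/L)^k$. The densities of $(Y_0,Y_k)$, $k\ne0$, are uniformly bounded.

## 3 Besov balls and random copulas

Set $\theta_j=\int e^{ijx}f(x)\,dx$. For $s>0$ and $M\ge1$, let $\mathcal F_s(M)$ be the set of densities on $[-\pi,\pi]$ such that

$$f\le M,\qquad \sum_{|j|>J}|\theta_j|^2\le MJ^{-2s}\quad\text{for all }J\ge1.$$

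The second condition describes a ball of the periodic Besov space $B^s_{2,\infty}$.

Let $\phi_{2k-1}(u)=\sqrt2\cos(2\pi ku)$ and $\phi_{2k}(u)=\sqrt2\sin(2\pi ku)$ for $k\ge1$. Fix $a>3$, $\eta>0$ and any real symmetric $c_0\in\mathbb L^2([0,1]^2)$ with $\int c_0(u,u')\,du'=1$. Set

$$c=c_0+Z,\qquad Z(u,u')=\eta\sum_{i,j\ge1}(i+j)^{-a}\xi_{ij}\,\phi_i(u)\phi_j(u'), \tag{3.1}$$

where $\xi_{ij}=\xi_{ji}$ and the $\xi_{ij}$, $i\le j$, are independent standard normal variables. The perturbation preserves the symmetry and the marginals. It is almost surely of class $C^k$ when $a>k+2$.

Its $C^1$ norm is arbitrarily small with positive probability. Hence, if $c_0$ is positive and $\beta$-Hölder on $[0,1]^2$ and $L$ is large, the event $\{c\in\mathcal C_\beta(L)\}$ has positive probability. We then denote by $\Pi$ the law of $c$ given this event. The choice $c_0=1$ gives a perturbation of independence.

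## 4 The estimator

Set

$$m_n=\lceil\sqrt{\ln n}\,\rceil,\qquad r_n=\lceil(\ln n)^{1/(4b+4)}\rceil,\qquad \rho=n^{-1/4},$$

and write $m=m_n$ in this section. For $k=(k_{-m},\dots,k_m)\in\mathbb Z^{2m+1}$, an unbiased estimator of $\mathbb E\exp(i\sum_jk_jX_j)$ is

$$\widehat\Phi(k)=\frac1{n-2m}\sum_{v=m+1}^{n-m}\ \prod_{j=-m}^m\frac{e^{ik_jY_{v+j}}}{g^*(k_j)}.$$

We call $w=(w_0,\dots,w_m)\in\{-r_n,\dots,r_n\}^{m+1}$ a *word*. For $l\in\{0,1\}$, define a matrix indexed by words:

$$\widehat\Gamma_l(w,w')=\widehat\Phi(-w_m,\dots,-w_1,\ w_0'-w_0+l,\ w_1',\dots,w_m').$$

Let $z_0=\hat z_0$ be the coordinate vector of the word $(0,\dots,0)$. For $1\le j\le n^{1/25}$, set

$$\hat z_j=(\widehat\Gamma_0+\rho I)^{-1}\widehat\Gamma_1\hat z_{j-1},\qquad \widehat\Delta_j=1-\operatorname{Re}(\hat z_j^*\widehat\Gamma_0\hat z_j). \tag{4.1}$$

Let $\hat\theta_j$ be the point of the closed unit disc nearest to $z_0^*\widehat\Gamma_0\hat z_j$. Let $\widehat J$ be the largest positive integer $J\le n^{1/25}$ such that $\widehat\Delta_J\le J^{-3}$. We put $\widehat J=0$ if there is none, or if the inverse in (4.1) does not exist. Our estimator is

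$$\hat f(x)=\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j=1}^{\widehat J}\hat\theta_je^{-ijx}\Big). \tag{4.2}$$

It divides by $g^*$ only at frequencies up to $2r_n+1$. Higher frequencies are reached through the recursion (4.1), and $\widehat\Delta_j$ measures how far the recursion can be trusted. There are $n^{o(1)}$ words, so the coefficients of $\hat f$ require $n^{1+o(1)}$ arithmetic operations.

## 5 Upper and lower bounds

For an estimator $\tilde f$, write

$$\mathcal R_n(\tilde f;f,c)=\mathbb E_{f,c}\Big(\int_{-\pi}^{\pi}(\tilde f(x)-f(x))^2dx\Big).$$

**Theorem 5.1 (Upper bound for $\hat f$)** *Consider (1.1) under (2.1), with $c$ given by (3.1). There exists $\gamma>0$, depending only on $(a,b,\beta,s)$, with the following properties.*

*(i) For $n$ large enough,*

$$\sup_{f\in\mathcal F_s(M)}\mathbb E_Z\Big(\mathcal R_n(\hat f;f,c)\,\mathbb I_{\{c\in\mathcal C_\beta(L)\}}\Big)\le e^{-\gamma\ell_n}.$$

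*(ii) For each $f\in\mathcal F_s(M)$, almost surely on $\{c\in\mathcal C_\beta(L)\}$, we have $\mathcal R_n(\hat f;f,c)\le e^{-\gamma\ell_n}$ for all large $n$.*

The function $c_0$ is arbitrary, and it may be much rougher than $Z$. Fix $f$ and $k\ge1$, and take $a=k+3$ and $\beta=1/2$. Among the positive symmetric copula densities of class $C^k$, those for which the conclusion of (ii) fails are negligible for every translate of the law of $Z$. They therefore form a shy set in the sense of [14], the infinite-dimensional analogue of a Lebesgue null set.

**Theorem 5.2 (Lower bound)** *Consider (1.1) under (2.2).*

*(i) There is a constant $C=C(g,L,s)$ such that, for $n$ large enough, some finite set $\mathcal G_n\subset\mathcal F_s(M)$ satisfies*

$$\frac1{|\mathcal G_n|}\sum_{f\in\mathcal G_n}\mathcal R_n(\tilde f;f,c)\ge e^{-C\ell_n}$$

*for every $c\in\mathcal C(L)$ and every estimator $\tilde f$, which may depend on $c$.*

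*(ii) Suppose that $c\in\mathcal C(L)$ and that the $k$-th singular value of $Q$ is $O(\exp(-k^\varepsilon))$ for some $\varepsilon>0$. Then, for some $C>0$ and all large $n$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_s(M)}\mathcal R_n(\tilde f;f,c)\ge(\ln n)^{-C}.$$

Part (ii) covers independence, copulas of finite rank and copulas analytic on the closed square. These are exceptional in the sense above.

The set $\mathcal G_n$ does not depend on $c$, so Theorem 5.2(i) can be integrated with respect to $\Pi$. With Theorem 5.1(i), this gives the following.

**Corollary 5.1** *Under (2.1) and (2.2), there are constants $C>\gamma>0$ such that, for $n$ large enough,*

$$e^{-C\sqrt{\ln n\ln\ln n}}\le\inf_{\tilde f}\sup_{f\in\mathcal F_s(M)}\int\mathcal R_n(\tilde f;f,c)\,\Pi(dc)\le e^{-\gamma\sqrt{\ln n\ln\ln n}}.$$

These results are asymptotic. Our value of $\gamma$ is very small, and we do not determine the best constant. The null set in Theorem 5.1(ii) may depend on $f$. We do not know whether the upper bound extends to non-reversible chains.

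## 6 Proofs

Below, $C$ denotes a constant which may change from line to line. It may depend on $(g,L,M,s,a,\beta,\eta)$, but not on $n$, $N$, $f$ or $c_0$. The same holds for the thresholds implicit in "large enough". We write $|\cdot|$ for Euclidean norms. A function on $[0,1]$ is identified with the operator of multiplication by it, and $e_l=\exp(ilh)$.

### 6.1 Auxiliary results

We first reduce the upper bound to an approximation problem. For an integer sequence $w=(w_0,\dots,w_k)$, set

$$v_w=e_{w_0}Qe_{w_1}\cdots Qe_{w_k}1.$$

Thus $v_w(U_0)=\mathbb E(\exp(i\sum_jw_jX_j)\mid U_0)$. Appending zeros to $w$ does not change $v_w$. Let $Vz=\sum_wz_wv_w$, the sum being over words, and set

$$R=V(V^*V+\rho I)^{-1}V^*=I-\rho(VV^*+\rho I)^{-1}.$$

We have $0\le R\le I$ and $\|V^*(I-R)\|\le\sqrt\rho$. Hence $x=(I-R)e_j$ satisfies

$$\|x\|\le1,\qquad\|x\|^2\le|\langle x,e_j\rangle|,\qquad|\langle x,v_w\rangle|\le\sqrt\rho\quad\text{for every word }w. \tag{6.1}$$

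**Proposition 6.1** *Suppose that (2.1) holds, $f\in\mathcal F_s(M)$, $c\in\mathcal C(L)$ is symmetric and $n$ is large enough. If an integer $1\le J\le n^{1/25}$ satisfies*

$$\sum_{j=1}^J\|(I-R)e_j\|\le J^{-3}/4, \tag{6.2}$$

*then $\mathcal R_n(\hat f;f,c)\le CJ^{-\min(1,2s)}$. Condition (6.2) always holds for $J=r_n$.*

**Proof of Proposition 6.1.** By reversibility, $(U_j)_{j\ge1}$ and $(U_{-j})_{j\ge1}$ are independent and identically distributed given $U_0$. Therefore

$$\Gamma_l:=\mathbb E(\widehat\Gamma_l)=V^*e_lV.$$

This identity is a form of reflection positivity. Define $z_j$ and $\Delta_j$ by (4.1) without hats, and set $x_j=Vz_j$. Then

$$x_0=1,\qquad x_j=Re_1x_{j-1},\qquad\Delta_j=1-\|x_j\|^2,\qquad z_0^*\Gamma_0z_j=\int_0^1x_j.$$

*The deterministic error.* We have

$$x_j-e_j=e_1(x_{j-1}-e_{j-1})-(I-R)e_1x_{j-1}.$$

Since $(I-R)^2\le I-R^2$, the last term has squared norm at most $\|x_{j-1}\|^2-\|x_j\|^2$. Summation and the Cauchy–Schwarz inequality give

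$$|z_0^*\Gamma_0z_j-\theta_j|\le\|x_j-e_j\|\le\sqrt{k\Delta_k},\qquad j\le k. \tag{6.3}$$

We also have $x_j-e_j=Re_1(x_{j-1}-e_{j-1})-(I-R)e_j$. So (6.2) gives

$$\Delta_J\le2\|x_J-e_J\|\le J^{-3}/2. \tag{6.4}$$

*The stochastic error.* By (2.1), the terms averaged in $\widehat\Gamma_l$ are bounded by $\exp(Cm_nr_n^b)=n^{o(1)}$. Geometric mixing gives $\mathbb E\|\widehat\Gamma_l-\Gamma_l\|_{HS}^2\le n^{-1+o(1)}$. Hence the event

$$\mathcal A=\{\|\widehat\Gamma_l-\Gamma_l\|\le n^{-9/20}\text{ for }l=0,1\}$$

fails with probability at most $n^{-1/10+o(1)}$.

Let $B=(\Gamma_0+\rho I)^{1/2}$ and $\Xi_l=B^{-1}(\widehat\Gamma_l-\Gamma_l)B^{-1}$. On $\mathcal A$ we have $\|\Xi_l\|\le n^{-1/5}$. The matrices $B^{-1}\Gamma_lB^{-1}$ are contractions, $|Bz_0|^2=1+\rho$, and

$$B\hat z_j=(I+\Xi_0)^{-1}(B^{-1}\Gamma_1B^{-1}+\Xi_1)B\hat z_{j-1}.$$

By induction, $|B(\hat z_j-z_j)|\le Cjn^{-1/5}$ for $j\le n^{1/25}$. So, on $\mathcal A$ and for $j\le k\le n^{1/25}$,

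$$|\widehat\Delta_j-\Delta_j|+|z_0^*\widehat\Gamma_0\hat z_j-z_0^*\Gamma_0z_j|\le Ckn^{-1/5}\le k^{-3}/2.$$

With (6.4), this gives $\widehat J\ge J$ and $\Delta_{\widehat J}\le2\widehat J^{-3}$. By (6.3), $|\hat\theta_j-\theta_j|\le2/\widehat J$ for $j\le\widehat J$. Parseval's identity bounds the loss on $\mathcal A$ by $C(\widehat J^{-1}+\widehat J^{-2s})$. The loss never exceeds $Cn^{1/25}$, so the complement of $\mathcal A$ contributes at most $Cn^{-1/20}\le C/J$.

Finally, for $j\le r_n$, the function $e_j$ is one of the $v_w$. So $\|(I-R)e_j\|\le\rho^{1/4}$ by (6.1), which proves the last assertion. $\square$

For $\alpha\in\mathbb R^k$, write $p_\alpha(y)=\sum_{l=1}^k\alpha_l\cos(ly)$. We need an inequality of Remez type.

**Lemma 6.1** *If $\nu$ is a probability density on $[-\pi,\pi]$ bounded by $B$, then*

$$\Big(\int p_\alpha^2\,\nu\Big)^{1/2}\ge(50B)^{-2k}|\alpha|.$$

**Proof of Lemma 6.1.** Let $\alpha\ne0$. Factorization gives

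$$|p_\alpha(y)|=\mu\prod_j\frac{|e^{iy}-\zeta_j|}{\max(1,|\zeta_j|)}$$

for some $\mu>0$, with at most $2k$ factors. The $j$-th factor lies between $|\sin(y-\arg\zeta_j)|$ and $2$. As $\sup|p_\alpha|\ge|\alpha|/\sqrt2$, we get $\mu\ge2^{-2k}|\alpha|/\sqrt2$.

For any $y_0$, the set $\{|\sin(y-y_0)|\le t\}$ has $\nu$-mass at most $2\pi Bt$. So $\int\ln|\sin(y-y_0)|\,\nu(y)\,dy\ge-\ln(2\pi eB)$. Jensen's inequality concludes. $\square$

A GOE matrix on a Euclidean space is a symmetric matrix whose entries on and above the diagonal are independent centered normal variables, of variance $2$ on the diagonal and $1$ elsewhere. Its law does not depend on the orthonormal basis. We write $P_T$ for the orthogonal projection on $T$. The singular values of a family $(y_i)$ are those of the map $\alpha\mapsto\sum\alpha_iy_i$.

The next lemma collects three standard facts. Part (b) is the conditioning technique used in [3].

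**Lemma 6.2**

*(a) Let $\zeta$ be a standard Gaussian vector and $\Theta$ a linear map with singular values $s_i$. For every $y$,*

$$\mathbb P(\|y+\Theta\zeta\|\le1)\le e\prod_i(1+2s_i^2)^{-1/2}.$$

*(b) Let $G$ be a GOE matrix. Reveal $Gy_1,\dots,Gy_k$ in turn, each query $y_i$ being a function of the previous answers. Let $T$ be the orthogonal complement of the queries. Given the answers, $G-P_TGP_T$ is determined and $P_TGP_T$ is a GOE matrix on $T$.*

*(c) If a family of $k$ vectors has $k'$ singular values at least $\delta$, then some $k'$ of these vectors have smallest singular value at least $\delta/k$.*

**Proof of Lemma 6.2.** For (a), bound the indicator by $\exp(1-\|y+\Theta\zeta\|^2)$ and integrate. Part (b) follows by induction from orthogonal invariance.

For (c), project the vectors on the leading $k'$ singular directions and select $k'$ of them with maximal determinant in modulus. By Cramer's rule, all the projected vectors are combinations of these with coefficients in $[-1,1]$. The matrix of coefficients has norm at most $k$, which gives the claim. $\square$

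From now until Proposition 6.3, $f\in\mathcal F_s(M)$ is fixed and $N$ is a large power of $2$. Set

$$r=2\lfloor(\ln N)^{1/(4b+4)}/2\rfloor,\qquad S=\operatorname{span}(1,\phi_1,\dots,\phi_N),\qquad P=P_S.$$

Vectors are real unless stated otherwise. We view $[0,1]$ as a circle. Since $h$ is monotone, $p_\alpha(h)$ is bounded by $\sqrt k$ and has total variation at most $9k^{3/2}$, for every unit $\alpha\in\mathbb R^k$.

**Lemma 6.3** *Let $T\subset S$ have codimension at most $N^{1/4}$, and let $\zeta$ be a standard Gaussian vector of $T$. For every unit $\alpha\in\mathbb R^r$ and $y\in H$,*

$$\mathbb P\big(\|y+P_T(p_\alpha(h)\zeta)\|\le1\big)\le e^{-\sqrt N}.$$

**Proof of Lemma 6.3.** Let $b_k$ be the Fourier coefficients of $p_\alpha(h)$. By Lemma 6.1, $\sum|b_k|^2\ge(50M)^{-4r}=N^{-o(1)}$. The bound on the variation gives $\sum_{|k|>N/2}|b_k|^2\le Cr^3/N$. In the exponential basis of $S$, the operator $Pp_\alpha(h)P$ is a Toeplitz matrix. Hence

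$$\|Pp_\alpha(h)P\|_{HS}^2\ge\frac N2\sum_{|k|\le N/2}|b_k|^2\ge N^{1-o(1)}.$$

Compression to $T$ removes at most $2rN^{1/4}$ from this quantity. So the singular values of $P_Tp_\alpha(h)P_T$ satisfy $\sum s_i^2\ge N^{3/4}$ and $s_i^2\le r$. As $\ln(1+2t)\ge t/r$ on $[0,r]$, Lemma 6.2(a) gives the result. $\square$

We now fix the parameters of the main argument:

$$A=a+2,\qquad A_1=\lceil200A\rceil,\qquad q=8A_1,\qquad\gamma_1=\frac\beta{4q+2},\qquad\lambda=N^{-\gamma_1},$$

$$k_j=q(r/2)^{j-1},\qquad\delta_j=N^{-Aj},\qquad t_j=A_1j.$$

Let $d$ be the largest $j$ such that $k_j\le N^{1/4}$. For $N$ large, we have $r\ge q$, $d\le\ln N/\ln r$, $k_d\ge N^{1/5}$ and

$$2\Big(t_j+\sum_{i<j}k_i\Big)+2\le k_j/2,\qquad1\le j\le d. \tag{6.5}$$

For a *string* $\tau=(l_1,\dots,l_j)\in\{1,\dots,r\}^j$, set

$$K_\tau=\cos(l_jh)\,Q\cos(l_{j-1}h)\cdots Q\cos(l_1h).$$

Let $E$ be the span of the eigenvectors of $Q$ whose eigenvalues exceed $\lambda$ in modulus. The next result says that no vector of $E$ is nearly orthogonal to all the $K_\tau1$.

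**Proposition 6.2** *Let $c$ be given by (3.1). With probability at least $1-\exp(-N^{1/6})$, either $c\notin\mathcal C_\beta(L)$, or for every unit $x\in E$ there is a string $\tau$ of length $2d$ such that*

$$|\langle x,K_\tau1\rangle|\ge\delta_{2d+1}.$$

**Proof of Proposition 6.2.** Let $\kappa=N^{-a-1}$. The coefficients in (3.1) with $i,j\le N$ have variances at least $2\kappa^2$. On an enlarged probability space, we can therefore write

$$Q=Q_0+\kappa G,$$

where $G$ is a GOE matrix on $S\ominus\mathbb R1$, extended by zero and independent of $Q_0$. The inequality $\|G\|_{HS}\le2N$ fails with probability at most $e^{-N}$. Let

$$\mathcal B=\{c\in\mathcal C_\beta(L),\ \|G\|_{HS}\le2N\}.$$

We condition on $Q_0$. We may assume that $\|Q_0\|_{HS}\le L+1$, since $\mathcal B$ is otherwise empty. The probabilities below refer to $G$ and are not conditional on $\mathcal B$. On $\mathcal B$, the operators $Q$ and $K_\tau$ are contractions.

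A *tree* of depth $j$ is a sequence $\mathcal T_1,\dots,\mathcal T_j$ of sets of strings such that $\mathcal T_1=\{1,\dots,q\}$ and $\mathcal T_{i+1}=\mathcal T_i'\times\{1,\dots,r\}$, where $\mathcal T_i'$ consists of half of the strings of $\mathcal T_i$. Thus $|\mathcal T_i|=k_i$, and there are at most $2^{k_1+\dots+k_{j-1}}$ trees of depth $j$.

We say that $x$ is *$\delta$-free* for such a tree if $(PK_\tau x)_{\tau\in\mathcal T_j}$ has smallest singular value at least $\delta$. We will show by induction that every unit $x\in E$ is $\delta_j$-free for some tree of depth $j$.

*Step 1: a net which does not depend on $G$.* Let $\mu=N^{-1/20}$. Let $E'$ be the spectral subspace of $Q$ for the moduli above $\mu$, and $F$ that of $Q_0$ for the moduli above $\mu/4$. Then $E\subset E'$ and $\dim F\le CN^{1/10}$. On $\mathcal B$, each $y\in E'$ satisfies

$$\|(I-P_F)y\|\le\|(I-P_F)Q\|\,\|y\|/\mu\le\|y\|/2.$$

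By duality, each $y\in E'$ equals $P_{E'}z$ for some $z\in F$ with $\|z\|\le2\|y\|$. Apply this to $y=(Q|_E)^{-t}x$, for a unit $x\in E$. We obtain $z\in F$ such that

$$\|z\|\le2\lambda^{-t},\qquad\|Q^tz-x\|\le2(\mu/\lambda)^t\le2N^{-t/40}.$$

For $j\le d$, let $\mathcal Z_j$ be an $N^{-t_j}$-net of the ball of radius $2N^{t_j}$ in $F$, with $\ln|\mathcal Z_j|\le CN^{1/10}\ln^2N$. It depends only on $Q_0$. On $\mathcal B$, for each unit $x\in E$ there is $z\in\mathcal Z_j$ such that

$$\|x-Q^{t_j}z\|\le3N^{-5Aj}. \tag{6.6}$$

*Step 2: depth one.* Suppose that $\mathcal B$ holds. A unit $x\in E$ is the image under $Q$ of a vector of norm at most $1/\lambda$. So its supremum and its $\beta$-Hölder constant are at most $L/\lambda$. The image of the measure $x(u)^2du$ under $h$ then has a density bounded by $ML^2/\lambda^2$.

Let $\alpha\in\mathbb R^q$ be a unit vector and $y=p_\alpha(h)x$. Lemma 6.1 gives $\|y\|\ge\lambda^{4q}/C$. Since $p_\alpha(h)$ has bounded variation and $\beta\le1/2$, Jackson's inequality on the circle gives

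$$\|(I-P)y\|\le C\sup_{|t|\le1/N}\|y(\cdot+t)-y\|\le C\lambda^{-1}N^{-\beta}=C\lambda^{4q+1}.$$

Hence $\|Py\|\ge1/N$, and $x$ is $\delta_1$-free.

*Step 3: growth of the tree.* Fix $j<d$, a tree of depth $j$, $z\in\mathcal Z_j$ and a unit vector $\alpha\in\mathbb R^{k_{j+1}}$. The vectors

$$y_\tau=K_\tau Q^{t_j}z,\qquad\tau\in\mathcal T_j,$$

can be computed with at most $t_j+\sum_{i<j}k_i$ queries to $G$. Condition on the answers. Let $T$ be the orthogonal complement in $S$ of the queries and of the constants. By (6.5), its codimension is at most $k_j/2$.

Suppose that $Q^{t_j}z$ is $(\delta_j/2)$-free, a property determined by the answers. Then $(P_Ty_\tau)$ has at least $k_j/2$ singular values not smaller than $\delta_j/2$. By Lemma 6.2(c), there is a set $\mathcal T_j'$ of $k_j/2$ strings for which $(P_Ty_\tau)_{\tau\in\mathcal T_j'}$ has smallest singular value at least $\delta_j/(2k_j)$. We take the first such set in a fixed order. It defines $\mathcal T_{j+1}$, which we use to index the coordinates of $\alpha$.

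Let $(s_i)$ be an orthonormal basis of $\Sigma=\operatorname{span}(P_Ty_\tau:\tau\in\mathcal T_j')$, and let $T'=T\ominus\Sigma$. Its codimension is at most $k_j\le N^{1/4}$. Condition also on $P_\Sigma GP_\Sigma$. By Lemma 6.2(b), the $\zeta_i=P_{T'}Gs_i$ are independent standard Gaussian vectors of $T'$. For $\tau\in\mathcal T_j'$, the vector $Qy_\tau$ is the sum of a known vector and $\kappa\sum_i\langle y_\tau,s_i\rangle\zeta_i$. Therefore, for a known $y$,

$$P_{T'}\sum_{\tau,l}\alpha_{\tau,l}\cos(lh)\,Qy_\tau=y+\kappa\sum_iP_{T'}\big(p_{\alpha^{(i)}}(h)\zeta_i\big),\qquad\alpha^{(i)}_l=\sum_\tau\alpha_{\tau,l}\langle y_\tau,s_i\rangle.$$

We have $\sum_i|\alpha^{(i)}|^2\ge(\delta_j/(2k_j))^2$. So some $i$ satisfies

$$\kappa|\alpha^{(i)}|\ge\kappa\delta_j/(2k_j^{3/2})\ge3\delta_{j+1}.$$

Apply Lemma 6.3 to this $\zeta_i$, the others being fixed. With conditional probability at least $1-e^{-\sqrt N}$,

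$$\Big\|\sum_{\tau\in\mathcal T_{j+1}}\alpha_\tau PK_\tau Q^{t_j}z\Big\|\ge3\delta_{j+1}. \tag{6.7}$$

Take a union bound over $j$, the trees, $z\in\mathcal Z_j$ and $\alpha$ in a $(\delta_{j+1}/N)$-net of the unit sphere. There are at most $\exp(CN^{1/4}\ln^2N)$ choices, so the exceptional event has probability at most $e^{-\sqrt N/2}$.

Work on $\mathcal B$, outside this event. Let a unit $x\in E$ be $\delta_j$-free, and take $z$ as in (6.6). Replacing $x$ by $Q^{t_j}z$ changes the families of depths $j$ and $j+1$ by at most $3N^{1/8-5Aj}\le\delta_{j+1}$ in operator norm. So $Q^{t_j}z$ is $(\delta_j/2)$-free, and (6.7) holds on the net. It follows that $\|\sum\alpha_\tau PK_\tau x\|$ is at least $2\delta_{j+1}$ on the net, hence at least $\delta_{j+1}$ on the sphere.

By induction, each unit $x\in E$ is $\delta_d$-free for some tree of depth $d$. This applies in particular to the constant function $1$.

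*Step 4: joining two trees.* Fix $z,z'\in\mathcal Z_d$ and two trees of depth $d$. Reveal $y_\tau=K_\tau Q^{t_d}z$ on the last level of the first tree, and $y'_{\tau'}=K_{\tau'}Q^{t_d}z'$ on that of the second. Define $T$ as before. By (6.5), its codimension is less than $k_d/2$.

Suppose that $Q^{t_d}z$ and $Q^{t_d}z'$ are $(\delta_d/2)$-free for their respective trees. There is then a combination $y'$ of the $y'_{\tau'}$, with a unit vector of coefficients, such that $Py'\in T$ and $\|Py'\|\ge\delta_d/2$. Let $T'=T\ominus\mathbb RPy'$. Given also $\langle Gy',y'\rangle$, the vector $Qy'$ is the sum of a known vector and $\kappa\|Py'\|\zeta$, with $\zeta$ standard Gaussian in $T'$.

The family $(P_{T'}y_\tau)$ has at least $k_d/2$ singular values not smaller than $\delta_d/2$. By Lemma 6.2(a), the vector $(\langle y_\tau,Qy'\rangle)_\tau$ has norm at least $\kappa\delta_d^2/4$, except with probability at most $e^{1-k_d/4}$. Outside this exceptional event,

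$$\max_{\tau,\tau'}|\langle y_\tau,Qy'_{\tau'}\rangle|\ge\frac{\kappa\delta_d^2}{4k_d}\ge2\delta_{2d+1}.$$

The number of choices of the trees, $z$ and $z'$ is at most $2^{8k_d/r}|\mathcal Z_d|^2=e^{o(k_d)}$. So the conclusion holds for all of them outside an event of probability at most $e^{-k_d/5}$.

Apply it to the approximations (6.6) of $x$ and of $1$. These change each scalar product by at most $9N^{-5Ad}\le\delta_{2d+1}$. Hence $|\langle K_\tau x,QK_{\tau'}1\rangle|\ge\delta_{2d+1}$ for some $\tau,\tau'$. The operator $K_\tau^*QK_{\tau'}$ is that of a string of length $2d$. The exceptional probabilities add up to less than $\exp(-N^{1/6})$. $\square$

We next remove the restriction to $E$. We use power iteration and the spectral averaging argument of [21].

**Proposition 6.3** *There exist $A_0,\gamma_0>0$, depending only on $(a,\beta)$, such that the following holds with probability at least $1-CN^{-\gamma_0}$. Set $\Lambda=A_0\ln N/\ln r$. Suppose that $c\in\mathcal C_\beta(L)$. Let $x\in H$ be any complex function such that $\|x\|\le1$ and $|\langle x,v_w\rangle|\le N^{-\Lambda}$ for all sequences $w$ of at most $\Lambda$ integers from $\{-r,\dots,r\}$. Then*

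$$|\langle x,e_j\rangle|\le CjN^{-\gamma_0/2}\qquad\text{for all }j\ge1.$$

**Proof of Proposition 6.3.** Suppose that the conclusion of Proposition 6.2 holds. Set $t=\lceil2(A(2d+1)+1)/\gamma_1\rceil$, so that $3\lambda^{t/2}\le\delta_{2d+1}$. Choose $A_0$ such that $\Lambda\ge t+2d$.

Let $y$ be the real or the imaginary part of $x$. For a string $\tau$ of length $2d$, the real function $Q^tK_\tau1$ is a convex combination of functions $v_w$ with $w$ of length $t+2d$. So $|\langle Q^ty,K_\tau1\rangle|\le N^{-\Lambda}\le\lambda^t$. Moreover $\|(I-P_E)Q^ty\|\le\lambda^t$. Proposition 6.2 then gives $\delta_{2d+1}\|P_EQ^ty\|\le2\lambda^t$, whence $\|Q^ty\|\le\lambda^{t/2}$.

By Hölder's inequality for the spectral measure of $y$, we get $\|Qy\|\le\|Q^ty\|^{1/t}\le\sqrt\lambda$. Set $\Psi=\lambda(Q^2+\lambda I)^{-1}$. The Cauchy–Schwarz inequality yields

$$|\langle x,e_j\rangle|^2\le(\|x\|^2+\|Qx\|^2/\lambda)\,\|\Psi^{1/2}e_j\|^2\le3\|\Psi^{1/2}e_j\|^2. \tag{6.8}$$

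It remains to bound $\Psi$ on smooth functions. Write $Q=Q'+\xi\,\phi_k\otimes\phi_k$, where $\xi=\eta(2k)^{-a}\xi_{kk}$ is independent of $Q'$. The resolvent identity gives

$$\langle\phi_k,(Q-i\sqrt\lambda)^{-1}\phi_k\rangle=1/(\xi+\zeta),$$

where $\zeta$ depends only on $Q'$ and $\operatorname{Im}\zeta<0$. The imaginary part of the left side is $\lambda^{-1/2}\langle\phi_k,\Psi\phi_k\rangle$. That of the right side has Lebesgue integral $\pi$ in $\xi$. Therefore $\mathbb E\langle\phi_k,\Psi\phi_k\rangle\le Ck^a\sqrt\lambda$.

Take $\gamma_0=\gamma_1/(2a+6)$. By Markov's inequality, with probability at least $1-CN^{-\gamma_0}$,

$$\sum_{k\le N^{\gamma_0}}\|\Psi^{1/2}\phi_k\|^2\le N^{-\gamma_0}.$$

We also have $\|\Psi^{1/2}1\|\le\sqrt\lambda$ and $\|\Psi\|\le1$. The function $e_j$ has variation at most $2\pi j+2$. It is therefore within $CjN^{-\gamma_0/2}$ of the span of $1$ and the $\phi_k$, $k\le N^{\gamma_0}$. Thus $\|\Psi^{1/2}e_j\|\le CjN^{-\gamma_0/2}$, and (6.8) concludes. $\square$

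The lower bound rests on a count of the distinguishable laws of the sample. Let $\sigma_k(B)$ denote the distance, in operator norm, from $B$ to the operators of rank at most $k$.

**Proposition 6.4** *Suppose that (2.2) holds and $c\in\mathcal C(L)$. For $n$ large enough, the laws of $(Y_1,\dots,Y_n)$, as $f$ ranges over all densities on $[-\pi,\pi]$, can be partitioned into at most $\exp(H_n)$ classes of total variation diameter at most $1/4$. One can take $H_n=e^{C\ell_n}$ with $C=C(g,L)$. Under the assumption of Theorem 5.2(ii), one can take for $H_n$ a power of $\ln n$.*

**Proof of Proposition 6.4.**

*Step 1: reduction to a short window.* We use the classical forgetting argument for filters; see [8]. Given the observations, $(U_v)$ is a Markov chain with kernels proportional to $c(u,u')\psi(u')$, for functions $\psi\ge0$ which depend only on the later observations. These kernels contract total variation by the factor $1-L^{-2}$. So the conditional laws of $Y_v$ given $Y_1,\dots,Y_{v-1}$ and given the last $m-1$ of these differ by at most $(1-L^{-2})^{m-1}$.

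Take $m=\lceil C\ln n\rceil$, with $C$ so large that this bound is at most $1/(16n)$. Let $p_f$ be the density of $(Y_1,\dots,Y_m)$. The law of the sample is within $1/16$ of the Markov law of order $m-1$ built from $p_f$. Two such Markov laws are within $n\|p_f-p_{f'}\|_1$ of each other. It thus suffices to partition the $p_f$ into classes of $\mathbb L^1$ diameter at most $1/(8n)$.

*Step 2: reduction to a finite dimension.* Let $\omega$ be the probability density proportional to $(1+|y|)^{-1-1/C_g}$, and let $\mathcal H=\mathbb L^2(\mathbb R,dy/\omega(y))$. The norm of $\mathcal H^{\otimes m}$ dominates the $\mathbb L^1$ norm. For $|x|\le\pi$, the norm of $g(\cdot-x)$ in $\mathcal H$ is at most some $C_0\ge1$. Set $\varepsilon_n=n^{-3}C_0^{-m}$, which is at least $n^{-C}$.

There is a subspace $\mathcal H_D$ of dimension $D=\lceil(\ln n)^{2+1/b}\rceil$ within $\varepsilon_n$ of all these translates. Indeed, restrict $y$ to $|y|\le n^{C}$, cut the Fourier inversion integral of $g(y-x)$ at $|t|\le C(\ln n)^{1/b}$, and replace $e^{itx}$ by its Taylor polynomial of degree $D-1$. By (2.2), suitable constants make the total error in $\mathcal H$ at most $\varepsilon_n$. The result is a polynomial in $x$, and we take $\mathcal H_D$ to contain its $D$ coefficients.

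Let $g_u$ be the projection of $g(\cdot-h(u))$ on $\mathcal H_D$. Then

$$\tilde p_f=\mathbb E(g_{U_1}\otimes\dots\otimes g_{U_m})$$

is within $mC_0^m\varepsilon_n=mn^{-3}$ of $p_f$.

*Step 3: low rank.* Define $B_j:H\to\mathcal H_D^{\otimes j}$ by

$$B_jx=\mathbb E\big(x(U_0)\,g_{U_1}\otimes\dots\otimes g_{U_j}\big).$$

Then $\|B_j\|\le C_0^j$. By the Markov property, $B_j=(I\otimes B_{j-1})WQ^*$, where $W:H\to\mathcal H_D\otimes H$ is given by $Wx(u)=x(u)g_u$.

We use the inequalities

$$\sigma_{k+k'}(BB')\le\sigma_k(B)\sigma_{k'}(B'),\qquad\sigma_{Dk}(I\otimes B)\le\sigma_k(B),\qquad\sigma_k(Q^*)\le Lk^{-1/2}.$$

They give

$$\sigma_{2Dk}(B_j)\le C_0L(Dk)^{-1/2}\sigma_k(B_{j-1}).$$

After $\nu$ iterations,

$$\sigma_{(2D)^\nu}(B_j)\le C_0^jL^\nu D^{-\nu^2/4}. \tag{6.9}$$

For $j<\nu$ the left side is zero, because $B_j$ has rank at most $D^j$. Choose $\nu=\lceil C\sqrt{\ln n/\ln\ln n}\,\rceil$ and $k=(2D)^\nu$. Then $k\le e^{C\ell_n}$ and

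$$\sigma_k(B_j)\le C_0^j\varepsilon_n\qquad\text{for all }j\ge1. \tag{6.10}$$

Under the assumption of Theorem 5.2(ii), the inequality $\sigma_k(B_j)\le C_0^j\sigma_k(Q)$ gives (6.10) with $k$ at most a power of $\ln n$.

For $1\le i<m$, we have $\tilde p_f=(I\otimes B_{m-i})F_i$, where $F_i(u)=\mathbb E(g_{U_1}\otimes\dots\otimes g_{U_i}\mid U_i=u)$ has norm at most $C_0^i$. So $\tilde p_f$, viewed as a $D^i\times D^{m-i}$ matrix, is within $n^{-3}$ of a matrix of rank at most $k$ in Hilbert–Schmidt norm.

*Step 4: counting.* We use the tensor-train approximation theorem [19, Theorem 2.2 and its proof]. Suppose that each of these $m-1$ matrix forms of a tensor $p$ is within $\varepsilon$ of rank $k$. Then $p$ is within $\sqrt m\,\varepsilon$ of a tensor

$$(O_1\otimes I)(O_2\otimes I)\cdots(O_{m-1}\otimes I)\,o.$$

Here $O_i:\mathbb R^{n_i}\to\mathbb R^{n_{i-1}}\otimes\mathbb R^D$ is an isometry, $n_0=1$, $n_i\le k$, and $o\in\mathbb R^{n_{m-1}}\otimes\mathbb R^D$ satisfies $|o|\le\|p\|$.

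For $p=\tilde p_f$, this representation has at most $mDk^2$ entries, and $|o|\le C_0^m\le n^C$. Rounding the entries to a small enough negative power of $n$ changes the tensor by at most $n^{-3}$. Hence the $p_f$ are covered by $\exp(CmDk^2\ln n)$ balls of radius $n^{-2}$ in $\mathbb L^1$. Step 1 concludes. $\square$

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** Let $N$ be the largest power of $2$ not exceeding $e^{\gamma_2\ell_n}$, where $\gamma_2=(80(b+1)A_0)^{-1/2}$. For $n$ large, we have $r\le r_n$ and $\ln r\ge(\ln\ln n)/(10(b+1))$. So the quantity $\Lambda$ of Proposition 6.3 satisfies

$$\Lambda\le C\sqrt{\frac{\ln n}{\ln\ln n}}\le m_n,\qquad\Lambda\ln N\le\frac{\ln n}8.$$

In particular $\sqrt\rho\le N^{-\Lambda}$, and the sequences in that proposition become words when completed with zeros.

Suppose that $c\in\mathcal C_\beta(L)$ and that the event of Proposition 6.3 holds. By (6.1), that proposition applies to $x=(I-R)e_j$, and gives

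$$\|(I-R)e_j\|\le Cj^{1/2}N^{-\gamma_0/4}.$$

For $J=\lfloor N^{\gamma_0/20}\rfloor$, the sum in (6.2) is at most $CJ^{3/2}N^{-\gamma_0/4}\le J^{-3}/4$. Proposition 6.1 yields

$$\mathcal R_n(\hat f;f,c)\le CN^{-\gamma_0\min(1,2s)/20}. \tag{6.11}$$

The event fails with probability at most $CN^{-\gamma_0}$, uniformly in $f$. On $\mathcal C_\beta(L)$ the risk is always bounded by $C$, by the last assertion of Proposition 6.1. This proves (i), with $\gamma=\gamma_0\gamma_2\min(1,2s)/21$.

For fixed $f$, the event depends on $n$ only through $N$. Its failure probabilities are summable over the powers of $2$. The Borel–Cantelli lemma and (6.11) give (ii). $\square$

**Proof of Theorem 5.2.** We compare a packing of the densities with a covering of the laws, in the spirit of [22]. Let $H_n$ be as in Proposition 6.4, and $K=\lceil2H_n\rceil+2$. Let $\mathcal G_n$ consist of the $2^K$ functions

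$$f_\omega(x)=\frac1{2\pi}\Big(1+K^{-s-2}\sum_{j=1}^K\omega_j\cos(jx)\Big),\qquad\omega\in\{0,1\}^K.$$

They belong to $\mathcal F_s(M)$, and their squared $\mathbb L^2$ distances are at least $K^{-2s-4}/(4\pi)$.

Given $\tilde f$, let $\tilde\omega$ be the index of a nearest $f_\omega$. Consider a class of Proposition 6.4 which contains the laws of $k$ of these densities. Comparing each of these laws with a fixed one in the class, we get

$$\sum_{\omega\text{ in the class}}\mathbb P_{f_\omega,c}(\tilde\omega=\omega)\le1+k/4.$$

So the average probability that $\tilde\omega=\omega$ is at most $2^{-K}e^{H_n}+1/4\le1/2$. When $\tilde\omega\ne\omega$, the loss is at least $K^{-2s-4}/(16\pi)$. The average risk over $\mathcal G_n$ is therefore at least $K^{-2s-4}/(32\pi)$.

The two values of $H_n$ give (i) and (ii). In case (i), $K$ does not depend on $c\in\mathcal C(L)$. $\square$

## References

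[1] Allman, E.S., Matias, C. and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 3099-3132.

[2] Bhaskara, A., Chen, A., Perreault, A. and Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. *Proceedings of FOCS 2019*.

[3] Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 333-366.

[4] Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184-1186.

[5] Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *J. Econometrics*, 130, 307-335.

[6] Chesneau, C. (2011). Adaptive wavelet deconvolution for strongly mixing sequences. Preprint hal-00569957.

[7] Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, 17, 87-112.

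[8] Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37, 155-194.

[9] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257-1272.

[10] Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734-747.

[11] Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 303-323.

[12] Hsu, D., Kakade, S.M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 78, 1460-1480.

[13] Huang, Q., Ge, R., Kakade, S. and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.*, 64, 1896-1904.

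[14] Hunt, B.R., Sauer, T. and Yorke, J.A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27, 217-238.

[15] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.*, 2, 722-740.

[16] Lacour, C. (2008). Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.*, 99, 787-814.

[17] Maillet, R. and Szymanski, G. (2024). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

[18] Masry, E. (1993). Strong consistency and rates for deconvolution of multivariate densities of stationary processes. *Stochastic Process. Appl.*, 47, 53-74.

[19] Oseledets, I.V. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2295-2317.

[20] Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2017). Learning overcomplete HMMs. *Advances in Neural Information Processing Systems*, 30.

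[21] Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.*, 39, 75-90.

[22] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1564-1599.

[23] van Zanten, H. and Zareba, P. (2008). A note on wavelet density deconvolution for weakly dependent data. *Stat. Inference Stoch. Process.*, 11, 207-219.
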